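# METRIC EXTENSIONS OF BOUNDED SIZE AND MULTIFLOWS: THE WORST-CASE LOSS IN EACH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a nonzero symmetric function on pairs of terminals, with nonnegative integer values and zero diagonal. The dual of the $\mu$-weighted maximum multiflow problem is a minimization over metrics. When $\mu$ is itself a metric, this dual is the fractional relaxation of the minimum 0-extension problem. We ask how much is lost if the number of points of a solution, or its denominator, must be bounded in terms of $\mu$ alone.

Let $d$ be the dimension of the tight span of $\mu$, and let $\lambda_d$ be the mean absolute value of a sum of $d$ independent random signs. We prove that every feasible metric can be rounded into one finite $2^{-d}$-integer metric space, depending only on $\mu$, with loss at most $\lambda_d$. For every $d$, no smaller factor is valid for all integer metrics of dimension at most $d$, even if $o(|V|^{1/d})$ points are allowed in a network with node set $V$.

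Since $\lambda_1=\lambda_2=1$, this extends the exact theorems of Karzanov and Hirai to all dimensions. We also prove that for every individual $\mu$ of dimension at least three the loss is bounded away from 1.

*Key words:* metric, 0-extension, tight span, multicommodity flow, fractionality.

## 1. Introduction

In the minimum 0-extension problem one partitions the nodes of a network among given terminals. Each edge is charged the distance between the terminals to which its ends are assigned. Karzanov and Manoussakis [14] call a terminal metric *minimizable* if this problem always has the same optimum as its linear relaxation, and they ask which metrics are minimizable. The answer [12, 2] is a rather special class. A larger class becomes minimizable after finitely many points are added [13]. Here we study all the remaining metrics, and ask how close to exactness one can come by adding finitely many points.

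We begin with definitions. Metrics may vanish on pairs of distinct points. The *size* of a metric $m$ is the number of classes of the relation $m(xy)=0$. A *weight* on a finite set $T$ is a nonzero symmetric function $\mu:T\times T\to\mathbb Z_+$ with $\mu(tt)=0$. A *network* is a graph $G=(V,E)$ with $V\supseteq T$ and capacities $c:E\to\mathbb Z_+$. A metric $m$ on a set containing $T$ is *feasible* if $m(st)\ge\mu(st)$ for all $s,t\in T$. Our problem is the following.

(1.1) Minimize $c\cdot m=\sum_{e\in E}c(e)m(e)$ over the feasible metrics $m$ on $V$.

Denote the minimum by $\tau^*$. By linear programming duality, $\tau^*$ is the maximum value of a multiflow in which a unit of flow between $s$ and $t$ is worth $\mu(st)$. If $\mu$ is a metric, one may require $m=\mu$ on $T$ without affecting anything below (see Section 2). If $\mu$ is moreover positive on distinct pairs, then (1.1) restricted to metrics of size $|T|$ is the minimum 0-extension problem.

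Call $m$ *$N$-simple* if its size is at most $N$, or if $qm$ is integer-valued for some positive integer $q\le N$. The *loss* of $\mu$ is defined as follows.

(1.2) $\rho(\mu)$ is the infimum of the numbers $R$ for which there is an $N$ such that every network has an $N$-simple feasible metric with $c\cdot m\le R\tau^*$.

Our upper bound provides both kinds of simplicity at once, and our lower bounds exclude both. So the results also hold for either notion separately.

**Example 1.** The distance function of $K_{2,r}$ is minimizable (see [14]), and so has loss 1.

**Example 2.** The distance function of the 6-circuit has infinitely many primitive (extreme) extensions. They come from three-dimensional grids with diagonals [14, Section 4]. Hence no bounded size gives the exact optimum. This alone does not decide whether the loss is 1.

The relevant parameter comes from the polyhedron

$$P=\{z\in\mathbb R^T:\ z_s+z_t\ge\mu(st)\ \text{ for all } s,t\in T\}.$$

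Here $s=t$ is allowed, so $z\ge0$ on $P$. A pair $st$ is *tight* for $z$ if its inequality holds with equality. The *tight span* $\mathcal T$ consists of the points of $P$ for which every terminal belongs to a tight pair [11, 5, 10]. It is the set of minimal points of $P$, and is a union of bounded faces. Its dimension is called the *dimension of $\mu$*. The following is due to Karzanov for metrics and to Hirai for arbitrary weights.

**Theorem 1.1** [13, 10]. *If $\mu$ has dimension at most 2, then (1.1) always has a quarter-integer optimal solution. Otherwise there is no $q$ such that (1.1) always has a $1/q$-integer optimal solution.*

Throughout, $\|\cdot\|$ is the maximum norm and $\varepsilon$ is a uniformly random vector in $\{-1,1\}^d$. Put

$$\lambda_d=\mathbb E\,|\varepsilon_1+\dots+\varepsilon_d|.$$

Thus $\lambda_1=\lambda_2=1$, $\lambda_3=\lambda_4=3/2$, $\lambda_5=\lambda_6=15/8$, and $\lambda_d\sim\sqrt{2d/\pi}$. Our main result extends the first half of Theorem 1.1 to every dimension.

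**Theorem 1.2.** *Let $\mu$ be an integer weight of dimension $d$, and let $X$ be the finite set $\mathcal T\cap2^{-d}\mathbb Z^T$. For every feasible metric $m$ on a finite set $V$ there is a random map $\gamma:V\to X$ such that $m'(xy)=\|\gamma(x)-\gamma(y)\|$ is always feasible and*

$$\mathbb E\,m'(xy)\le\lambda_d\,m(xy)\qquad\text{for all }x,y\in V.$$

*If $\mu$ is a metric, then $m'=\mu$ on $T$.*

The factor depends neither on the number of terminals nor on the values of $\mu$. For comparison, the general rounding of [6] adds no points to a metric $\mu$, but its factor is $O(\log|T|/\log\log|T|)$.

To state the converse, say that $\mu$ has *property $L(R,d)$* if there are $\kappa>0$ and networks with arbitrarily large $|V|$ in which every feasible $\kappa|V|^{1/d}$-simple metric satisfies $c\cdot m>R\tau^*$. This property implies $\rho(\mu)\ge R$.

**Theorem 1.3.** *Let $d\ge3$.*

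(i) *For every $R<\lambda_d$, some integer metric of dimension at most $d$ has property $L(R,d)$.*

(ii) *Every integer weight of dimension $d$ has property $L(R,d)$ for some $R>1$ depending on the weight.*

(iii) *The distance function of the octahedron $K_{2,2,2}$ has property $L(R,3)$ for every $R<6/5$.*

**Corollary 1.4.** *For every $d\ge1$, the supremum of $\rho(\mu)$ over the integer weights of dimension at most $d$ is $\lambda_d$. The same holds for integer metrics. An integer weight has loss 1 if and only if its dimension is at most 2.*

The closest earlier work on (1.2) is that of Chen and Tan [3], who follow a question of Andoni, Gupta and Krauthgamer [1] on flow sparsifiers. Using tight spans, they show that size 30 suffices for the exact optimum with five terminals. They also show that with six terminals a factor $1+10^{-18}$ can be lost for any prescribed size. Lower bounds that grow with $|T|$, for a restricted number of additional points, are given in [4].

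Several ingredients come from other areas. The number $\lambda_d$ is Grünbaum's projection constant of $\ell_1^d$ [8]. Methods from Lipschitz extension theory were applied to sparsifiers without additional nodes in [16]. The triangulation used in Section 2 is known from the study of injective hulls of graphs [15, 9]. Claim 5 below is a form of a theorem of Gennaioli and Rindler [7].

Theorem 1.2 is proved in Section 2 and Theorem 1.3 in Section 3. Section 4 gives two consequences for multiflows and lists open problems.

## 2. Proof of Theorem 1.2

We map $V$ into the tight span, fold the tight span onto a single $d$-dimensional simplex, and round inside that simplex. The rounding preserves every face, so it can be unfolded.

**Claim 1.** *There is a piecewise linear nonexpansive map $\Lambda:P\to\mathcal T$ which is the identity on $\mathcal T$ and satisfies $\Lambda(z)\le z$.*

*Proof* (cf. [5, 10]). Treat the terminals $t$ one by one, replacing $z_t$ by

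$$\max\{0,\ \max_{s\ne t}(\mu(st)-z_s)\}.$$

Each step is nonexpansive, maps $P$ to $P$, fixes $\mathcal T$, and increases no coordinate. After its step, $t$ belongs to a tight pair. That pair stays tight, since coordinates only decrease. •

Given a feasible $m$, let $z^x=\Lambda((m(xt))_{t\in T})$ for $x\in V$. Then

$$\|z^x-z^y\|\le m(xy)\quad(x,y\in V),\qquad z^s_s=0\quad(s\in T).\tag{2.1}$$

In the opposite direction we have the following.

(2.2) If points $z^x\in P$ satisfy $z^s_s=0$ for all $s\in T$, then the metric $\|z^x-z^y\|$ is feasible.

Indeed, $\|z^t-z^s\|\ge z^t_s=z^t_s+z^t_t\ge\mu(st)$.

If $\mu$ is a metric, minimality shows that the only point of $\mathcal T$ with $z_s=0$ is $(\mu(st))_{t\in T}$. The distances between these points are given by $\mu$. Passing from $m$ to $\|z^x-z^y\|$ increases neither cost nor size, and it preserves $1/q$-integrality. This justifies the remark after (1.1).

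Now consider the hyperplanes $z_s\pm z_t=j$ and $2z_s=j$, for $s\ne t$ and $j\in\mathbb Z$. They cut $\mathbb R^T$ into simplices. Up to integer translations, sign changes and permutations of coordinates, each maximal simplex is $\{1/2\ge z_1\ge\dots\ge z_{|T|}\ge0\}$. Since $\mu$ is integer-valued, $\mathcal T$ is a subcomplex of this triangulation.

The simplices have a convenient description. For a half-integer vector $u$, let $I(u)=\{t:u_t\notin\mathbb Z\}$. Write $u\prec v$ if $I(u)\subsetneq I(v)$, the two vectors differ by $\pm1/2$ on each coordinate in $I(v)-I(u)$, and they agree elsewhere. This is a partial order, and the simplices are exactly the convex hulls of its chains. Along a chain, each coordinate changes at most once.

**Claim 2.** *If $v_0\prec\dots\prec v_p$ all lie in $\mathcal T$, then so does their convex hull. In particular, $p\le d$.*

*Proof.* It suffices to find, for each $t\in T$, a pair $st$ that is tight for all the $v_j$.

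If $t\in I(v_0)$, take a pair $st$ tight for $v_0$. By integrality of $\mu$ we have $s\in I(v_0)$, so neither coordinate changes along the chain. If $t\notin I(v_p)$, take a pair tight for $v_p$. Then $s\notin I(v_p)$, and again neither coordinate changes.

Otherwise coordinate $t$ changes between two consecutive members $v,v'$ of the chain. Name them so that $v_t=v'_t+1/2$, and take a pair $st$ tight for $v$. Since $v_t>0$, we have $s\ne t$. From $v'\in P$ we get $v'_s\ge v_s+1/2$, and equality must hold. Thus $st$ is tight for both $v$ and $v'$. Neither coordinate changes at any other step. •

For a half-integer point $v\in\mathcal T$, let $r(v)$ be the largest $p$ for which $\mathcal T$ contains a chain $v_0\prec\dots\prec v_p=v$. Then $r$ is strictly increasing with respect to $\prec$, and $0\le r\le d$ by Claim 2. Consider the simplex

$$O=\{x\in\mathbb R^d:\ 1/2\ge x_1\ge\dots\ge x_d\ge0\},$$

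with vertices $w_j=(e_1+\dots+e_j)/2$ for $j=0,\dots,d$. Define $\pi:\mathcal T\to O$ by $\pi(v)=w_{r(v)}$ on the vertices, and extend it affinely to each simplex.

**Claim 3.** *The map $\pi$ takes each simplex of $\mathcal T$ isometrically onto a face of $O$. If $\pi(z)$ is $2^{-d}$-integer, then so is $z$.*

*Proof.* A point of the simplex with vertices $v_0\prec\dots\prec v_p$ has the form

$$z=v_0+\sum_{j=1}^p\beta_j(v_j-v_{j-1}),\qquad1\ge\beta_1\ge\dots\ge\beta_p\ge0.$$

The vectors $v_j-v_{j-1}$ have disjoint nonempty supports, and their nonzero entries are $\pm1/2$. So the distance between two such points is $\frac12\max_j|\beta_j-\beta'_j|$. The same formula holds for their images under $\pi$.

For the second assertion, $\beta_j/2$ is coordinate number $r(v_j)$ of $\pi(z)$. Also $v_0$ is half-integer, and $d\ge1$ because $\mu\ne0$. •

For $\theta\in[0,1)$ and $x\in\mathbb R^d$, put

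$$f^\theta(x)=\mathbb E_\varepsilon\big[\,\lfloor\varepsilon\cdot x+\theta\rfloor\,\varepsilon\,\big]\ \in\ 2^{-d}\mathbb Z^d.\tag{2.3}$$

**Claim 4.** *Each $f^\theta$ maps every face of $O$, including $O$ itself, into that face. If $\theta$ is uniformly distributed, then*

$$\mathbb E_\theta\|f^\theta(x)-f^\theta(y)\|\le\lambda_d\|x-y\|.$$

*Proof.* Write $f=f^\theta(x)$. Conditioning on all signs except $\varepsilon_i$ gives

$$f_i=\tfrac12\,\mathbb E\big(\lfloor S+x_i\rfloor-\lfloor S-x_i\rfloor\big),\qquad S=\theta+\sum_{j\ne i}\varepsilon_jx_j.$$

For $x\in O$ this shows that $f_d\ge0$, with equality if $x_d=0$. It also shows that $f_1\le1/2$, with equality if $x_1=1/2$.

Similarly, with $S'=\theta+\sum_{j\ne i,i+1}\varepsilon_jx_j$ and $b=x_i-x_{i+1}$, we have

$$f_i-f_{i+1}=\tfrac12\,\mathbb E\big(\lfloor S'+b\rfloor-\lfloor S'-b\rfloor\big).$$

This is nonnegative, and it is zero if $b=0$. So each inequality defining $O$ is preserved, and so is equality in it.

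For the second assertion, use $\mathbb E_\theta|\lfloor a+\theta\rfloor-\lfloor b+\theta\rfloor|=|a-b|$. It gives

$$\mathbb E_\theta\|f^\theta(x)-f^\theta(y)\|\le\mathbb E_\varepsilon|\varepsilon\cdot(x-y)|.$$

The convex function $a\mapsto\mathbb E|\varepsilon\cdot a|$ equals $\lambda_d$ at every vertex of $[-1,1]^d$. Hence it is at most $\lambda_d\|a\|$ everywhere. •

We can now finish the proof. For $z\in\mathcal T$, choose a simplex of $\mathcal T$ containing $z$. Let $\Gamma^\theta(z)$ be the point of that simplex which $\pi$ maps to $f^\theta(\pi(z))$. By Claims 3 and 4, this point exists and belongs to $X$. It lies in the smallest simplex containing $z$, so it does not depend on the choice. For the same reason, and because $z\ge0$ on $P$, the equality $z_s=0$ implies $\Gamma^\theta(z)_s=0$.

For two points of one simplex, Claims 3 and 4 give

$$\mathbb E_\theta\|\Gamma^\theta(z)-\Gamma^\theta(z')\|\le\lambda_d\|z-z'\|.\tag{2.4}$$

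For arbitrary $z,z'\in\mathcal T$, apply $\Lambda$ to the segment between them. The image is a polygonal path in $\mathcal T$ of length at most $\|z-z'\|$. Divide it into finitely many segments, each inside a simplex, and add the corresponding inequalities. This proves (2.4) in general.

Finally, put $\gamma(x)=\Gamma^\theta(z^x)$. Theorem 1.2 follows from (2.1), (2.2) and (2.4). ••

## 3. Proof of Theorem 1.3

As in Example 2, the networks are built on fine grids. Their edges inside the grid run in the diagonal directions $\varepsilon$. A fractional solution can give these edges their lengths in the maximum norm. A map with few values can change substantially only on a small part of the grid, and we show that this costs a factor $\lambda_d$.

Fix $d\ge3$. For a $d\times d$ matrix $A$, let $|A|$ be its Frobenius norm and $\sigma_1(A)$ its largest singular value. Put

$$\Phi(A)=\frac d{\lambda_d}\,\mathbb E_\varepsilon\|A\varepsilon\|-\operatorname{tr}A.$$

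This function is convex and positively homogeneous. It is negative at the identity matrix. However,

(3.1) $\Phi(A)\ge0$ whenever $A$ has rank one.

To see this, note that $\mathbb E|\varepsilon\cdot a|$ is convex in $a$ and invariant under signed permutations. Averaging over the permutations of $(|a_1|,\dots,|a_d|)$ gives $\mathbb E|\varepsilon\cdot a|\ge(\lambda_d/d)\sum_i|a_i|$. So for $A=ba^\top$, the first term of $\Phi(A)$ is at least $\|b\|\sum_i|a_i|\ge\operatorname{tr}A$.

The next claim says that a derivative supported on a small set behaves as if it had rank one. Inequalities of this kind were proved by Gennaioli and Rindler [7], by means of the heat flow, in their work on the vanishing mass conjecture. We include a proof of the form we need. It also uses the heat flow, together with an inequality of the type introduced by Stein and Weiss [17].

**Claim 5.** *Let $\psi\ge0$ be smooth and compactly supported, and let $B,\eta>0$. There is $\delta>0$ with the following property. If $u:\mathbb R^d\to\mathbb R^d$ is Lipschitz and compactly supported, $\int|Du|\le B$, and $\operatorname{vol}\{Du\ne0\}\le\delta$, then $\int\psi\,\Phi(Du)\ge-\eta$.*

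*Proof.* We construct a function $\Psi$ that is nonnegative on matrices of moderate norm, is close to $\Phi$ on very large matrices, and is a subsolution along the heat flow.

Fix a small $\alpha>0$. The function $\Phi_0(A)=\Phi(A)+\alpha|A|$ is positive on rank-one matrices, by (3.1). Average $\Phi_0$ and $\max(\Phi_0,0)$ over rotations of the Euclidean space of matrices, using a smooth probability density supported close to the identity. We obtain convex, positively homogeneous functions $\Phi_1$ and $\Phi_2$, smooth away from 0, with

$$\Phi_1(A)\le\Phi(A)+2\alpha|A|,\qquad\Phi_2\ge0,\qquad W:=\Phi_2-\Phi_1\ge0.$$

If the support is small enough, $W$ vanishes near the rank-one matrices of unit norm. Hence, for some $\sigma>0$, it vanishes on the open set where $\sigma_1(A)^2>(1-\sigma)|A|^2$.

Choose a smooth convex nondecreasing function $\zeta$ on $[0,\infty)$ that is constant near 0 and satisfies $\zeta(s)=s$ for $s\ge\alpha$. Then $s\le\zeta(s)\le s+\alpha$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For parameters $0<\beta\le1$ and $K\ge2$, put

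$$\xi(A)=\chi\big(\beta\log(|A|/K)\big),\qquad\Psi(A)=\zeta\big(\Phi_2(A)+\alpha|A|\big)-\xi(A)W(A),$$

with $\xi(0)=0$. The function $\Psi$ is smooth, and $|\Psi(A)-\Psi(0)|\le C|A|$. In this proof, $C$ denotes constants independent of $\beta$ and $K$.

We assert that for sufficiently small $\beta$ and every $K$,

$$\sum_{k=1}^dD^2\Psi(A)[H_k,H_k]\ge0\quad\text{whenever }(H_k)_{ij}=(H_j)_{ik}\text{ for all }i,j,k.\tag{3.2}$$

For $|A|<K$ this follows from convexity. For $|A|\ge K$ we have

$$\Psi=(1-\xi)\Phi_2+\xi\Phi_1+\alpha|A|.$$

Its Hessian is the sum of three terms:

- the positive semidefinite form $(1-\xi)D^2\Phi_2+\xi D^2\Phi_1$;
- the Hessian of $\alpha|A|$;
- the error term $-(D\xi\otimes DW+DW\otimes D\xi+W\,D^2\xi)$.

The error term has norm at most $C\beta/|A|$. It vanishes unless $\bar A=A/|A|$ satisfies $\sigma_1(\bar A)^2\le1-\sigma$, so assume this inequality. Put $a_k=\langle H_k,\bar A\rangle$ and $|H|^2=\sum_k|H_k|^2$. Using Euclidean norms, the symmetry of $H$ and the Cauchy–Schwarz inequality give

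$$|a|^2=\sum_{i,j,k}(H_k)_{ij}\,\frac{a_k\bar A_{ij}+a_j\bar A_{ik}}2\le|H|\Big(\frac{|a|^2+|\bar Aa|^2}2\Big)^{1/2}.$$

Thus $|a|^2\le(1-\sigma/2)|H|^2$. The Hessian of $\alpha|A|$ therefore contributes

$$\frac{\alpha(|H|^2-|a|^2)}{|A|}\ge\frac{\alpha\sigma|H|^2}{2|A|}$$

to (3.2). This dominates the error term once $\beta\le\alpha\sigma/(2C)$. Fix such a $\beta$.

Let $U_t$ be the convolution of $Du$ with the heat kernel at time $t$. It is the derivative of a smooth map, so $H_k=\partial_kU_t$ has the symmetry required in (3.2). Consequently $\partial_t\Psi(U_t)\le\Delta\Psi(U_t)$, and

$$\frac d{dt}\int\psi\,\Psi(U_t)\le\int\Delta\psi\,\big(\Psi(U_t)-\Psi(0)\big)\le CB.$$

Choose $t_0>0$ with $CBt_0\le\alpha$, and then put $K=\max\{2,(4\pi t_0)^{-d/2}B\}$. We have $|U_{t_0}|\le K$ everywhere, so $\Psi(U_{t_0})\ge0$. Since $U_t\to Du$ in $L^1$ as $t\to0$, it follows that $\int\psi\,\Psi(Du)\ge-\alpha$.

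Finally, $\Psi\le\Phi+3\alpha|A|+\alpha+(1-\xi)W$. The last term vanishes at 0 and for $|A|\ge Ke^{1/\beta}$, so it is bounded by some $K'$. Hence

$$\int\psi\,\Phi(Du)\ge-\alpha-\alpha\int\psi-(3\alpha B+K'\delta)\max\psi.$$

Choose first $\alpha$ and then $\delta$ sufficiently small. •

We next pass to grids. Let $0<\eta\le1/6$. Choose a smooth probability density $\omega$, compactly supported in $(0,1)$, that is nondecreasing on $[0,\eta]$, constant on $[\eta,1-\eta]$, and nonincreasing on $[1-\eta,1]$. Put $\psi(x)=\prod_i\omega(x_i)$. The positive and negative parts of $\partial_i\psi$ have the same integral $\max\omega$, and

$$1\le\max\omega\le(1-2\eta)^{-1}.\tag{3.3}$$

Let $h=1/n$, $Q_n=\{0,h,\dots,1-h\}^d$ and $\Omega=[h,1-h)^d$. For $x\in[0,1)^d$, let $[x]\in Q_n$ be obtained by rounding each coordinate down. We extend a map $F$ on $Q_n$ to $\mathbb R^d$ by $F(x)=F([x])$ on $[0,1)^d$ and $F=0$ elsewhere. Put

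$$J(x)=n\,\mathbb E_\varepsilon\|F(x+h\varepsilon)-F(x)\|.$$

**Claim 6.** *There is $\kappa=\kappa(d,\eta)>0$ such that, if each coordinate of $F:Q_n\to[0,1]^d$ takes at most $\kappa n$ values, then*

$$\int_\Omega\Big(\frac d{\lambda_d}\psi+\eta\Big)J\ \ge\ -\sum_i\int\partial_i\psi\,F_i\ -\ \eta.\tag{3.4}$$

*Proof.* Implied constants depend only on $d$ and $\eta$. The hypothesis forces $h\le\kappa$, so we may assume that $\psi$ is supported in $\Omega$.

By (3.3), $\sum_i\int|\partial_i\psi|\le3d$. So there is nothing to prove unless $\eta\int_\Omega J\le3d$. Outside $\Omega$ we have $J\le n$, and $J$ is nonzero there only on a set of volume $O(h)$. Thus we may assume $\int J=O(1)$.

Put $\eta'=\eta/(9d)$. List the values of $F_i$, together with 0, in increasing order. Close every gap shorter than $\eta'/(\kappa n)$, keeping the value 0 and the lengths of the other gaps. This changes $F_i$ by at most $\eta'$ and does not increase $J$. The right side of (3.4) changes by at most $\eta/3$. It remains to prove (3.4) for the new $F$, with final term $-2\eta/3$.

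Now $J\ge2^{-d}\eta'/\kappa$ wherever $J\ne0$. Hence $\{J\ne0\}$ is a union of grid cells of total volume $O(\kappa)$.

Take independent uniform variables $Y_\varepsilon\in[0,1]$, one for each sign vector, and put

$$Z=h\sum_\varepsilon Y_\varepsilon\varepsilon,\qquad Z_\varepsilon=Z-hY_\varepsilon\varepsilon,\qquad u(x)=\mathbb E\,F(x+Z).$$

For each fixed $\varepsilon$, the derivative of $u$ in direction $\varepsilon$ is

$$Du(x)\,\varepsilon=n\,\mathbb E\big[F(x+Z_\varepsilon+h\varepsilon)-F(x+Z_\varepsilon)\big].\tag{3.5}$$

The sign vectors span $\mathbb R^d$, so $u$ is Lipschitz and $\int|Du|=O(1)$. Also $\|Z\|,\|Z_\varepsilon\|\le2^dh$. Hence $u$ has compact support, and $Du$ vanishes outside the $2^dh$-neighborhood of $\{J\ne0\}$. As $\{J\ne0\}$ is a union of grid cells, this neighborhood has volume $O(\kappa)$.

For small $\kappa$, Claim 5 and integration by parts give

$$\frac d{\lambda_d}\int\psi\,\mathbb E_\varepsilon\|Du\,\varepsilon\|\ge-\sum_i\int\partial_i\psi\,u_i-\frac\eta3.$$

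Shifts by $Z$ or $Z_\varepsilon$ change $\psi$ and $\partial_i\psi$ by $O(h)$. By (3.5), the left side is therefore at most $(d/\lambda_d)\int\psi J+O(h)$. Likewise, $\int\partial_i\psi\,u_i=\int\partial_i\psi\,F_i+O(h)$. These errors total at most $\eta/3$ when $\kappa$ is small. •

The next claim turns a suitably placed cube into a family of networks. Let $Q=[0,1]^d$, regarded as disjoint from $T$.

**Claim 7.** *Let $\ell$ be a feasible metric on $T\cup Q$, and let $a>0$ satisfy $\ell(xy)\le a\|x-y\|$ on $Q$. For $i=1,\dots,d$, let $S_i^-,S_i^+\subseteq T$ be nonempty, let $g_i$ be a positive integer, and suppose that:*

(a) *$\mu(st)\ge g_i$ for all $s\in S_i^-$ and $t\in S_i^+$;*

(b) *every point of the facet $x_i=0$ is within $\ell$-distance $b_i^-$ of $S_i^-$, and every point of the facet $x_i=1$ is within $\ell$-distance $b_i^+$ of $S_i^+$.*

*Then $\mu$ has property $L(R,d)$ for every*

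$$R<\frac{\sum_ig_i}{ad/\lambda_d+\sum_i(b_i^-+b_i^+)}.\tag{3.6}$$

*Proof.* Take a small $\eta$ and any sufficiently large $n$, with $h\le\eta$. Let $V=T\cup Q_n$. For $y\in Q_n$, let $p_i(y)$ be an $\ell$-nearest terminal in $S_i^-$ if $y_i<1/2$, and in $S_i^+$ otherwise. Define nonnegative capacities by the linear form

$$c\cdot m=\int_\Omega\Big(\frac d{\lambda_d}\psi+\eta\Big)\,n\,\mathbb E_\varepsilon\,m\big([x],[x+h\varepsilon]\big)\,dx+\sum_i\int|\partial_i\psi|\;m\big([x],p_i([x])\big)\,dx.$$

Each diagonal edge has $\ell$-length at most $ah$. If $\partial_i\psi(x)\ne0$, then $[x]$ is within $2\eta$ of the corresponding facet. By (3.3), uniformly in $n$,

$$\tau^*\le c\cdot\ell\le\frac{ad}{\lambda_d}+\sum_i(b_i^-+b_i^+)+O(\eta).\tag{3.7}$$

Let $m$ be feasible and $N$-simple. Put $g=\max_ig_i$ and

$$F_i(y)=\frac1g\min\{m(y,S_i^-),\,g_i\},\qquad y\in Q_n.$$

Under either kind of simplicity, $F_i$ takes at most $(g+1)N$ values. So Claim 6 applies if $N\le\kappa n/(g+1)$.

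The triangle inequality gives $g\|F(y)-F(y')\|\le m(yy')$. Where $\partial_i\psi(x)>0$, we have $gF_i(x)\le m([x],p_i([x]))$. Where $\partial_i\psi(x)<0$, condition (a) gives $gF_i(x)\ge g_i-m([x],p_i([x]))$. Using (3.3), we obtain

$$-g\int\partial_i\psi\,F_i\ge g_i-\int|\partial_i\psi|\;m\big([x],p_i([x])\big)\,dx.$$

Together with (3.4), this yields

$$c\cdot m\ge\sum_ig_i-\eta g.\tag{3.8}$$

To make the capacities integers, replace each $c(e)$ by a rational number in $[c(e),(1+\eta)c(e)]$ and clear denominators. Since $|V|=n^d+|T|$, comparison of (3.7) and (3.8) proves the claim for sufficiently small $\eta$. •

It remains to exhibit the cubes.

*Part* (i). Let $T$ be the set of integer points on the boundary of $[0,M]^d$, and let $\mu(st)=\|s-t\|$. The space $(\mathbb R^d,\|\cdot\|)$ is injective. The tight span of a metric embeds isometrically in every injective space containing that metric [11, 5]. So $\mu$ has dimension at most $d$.

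Place $x\in Q$ at the point $Mx$, and let $\ell$ be the resulting distance. Let $S_i^-$ and $S_i^+$ be the sets of terminals whose $i$th coordinate is 0 and $M$, respectively. Then $a=g_i=M$ and $b_i^\pm=1/2$. The right side of (3.6) is

$$\lambda_d\cdot\frac M{M+\lambda_d},$$

which tends to $\lambda_d$ as $M\to\infty$.

*Part* (ii). Let $z$ be a relative interior point of a $d$-dimensional face of $P$ contained in $\mathcal T$. Its tight pairs form a graph on $T$, possibly with loops, in which every node meets an edge.

The directions within the face are the solutions of $y_s+y_t=0$ on the edges of this graph. Hence the graph has exactly $d$ bipartite components, where a loop counts as an odd circuit. In the $i$th such component choose an edge $s_it_i$. Let $y^i$ equal $1$ on the color class of $s_i$, $-1$ on that of $t_i$, and 0 outside the component. These components have no loops, so $z_{s_i},z_{t_i}>0$.

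Choose $a>0$ so small that $2a\le z_{s_i},z_{t_i}$ for all $i$, and that

$$\varphi(x)=z+a\sum_ix_iy^i\in P\qquad\text{for all }x\in Q.$$

Then $\|\varphi(x)-\varphi(x')\|=a\|x-x'\|$. Put $b_i^-=z_{s_i}$ and $b_i^+=z_{t_i}-a$.

We now place the terminals. Let $s$ be $s_i$ or $t_i$, and let $Q'$ be the facet $x_i=0$ or $x_i=1$, respectively. On $Q'$ the coordinate $\varphi(x)_s$ has a constant value $b$, equal to $b_i^-$ or $b_i^+$, and $b\ge a$. Define

$$z^s_s=0,\qquad z^s_t=b+\min_{x\in Q'}\varphi(x)_t\quad(t\ne s).$$

For $t\ne s$ and $x\in Q'$, we have $z^s_t\ge\mu(st)$ and $0\le z^s_t-\varphi(x)_t\le b$. Hence $z^s\in P$, and $\|z^s-\varphi(x)\|\le b$ on $Q'$. For each remaining terminal $s$, choose any $z^s\in P$ with $z^s_s=0$.

By (2.2), the distances between the points $z^s$ and $\varphi(x)$ form a feasible metric $\ell$. Take $S_i^-=\{s_i\}$, $S_i^+=\{t_i\}$ and $g_i=\mu(s_it_i)$. Then $b_i^-+b_i^+=g_i-a$, and the right side of (3.6) is

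$$\frac{\sum_ig_i}{\sum_ig_i-ad(1-1/\lambda_d)}.$$

This exceeds 1, because $\lambda_d>1$ for $d\ge3$.

*Part* (iii). The points $s_i=-e_i$ and $t_i=e_i$, for $i=1,2,3$, realize the octahedral metric in the maximum norm. Place $Q$ as the cube $[-1/2,1/2]^3$. Then $a=1$, $g_i=2$ and $b_i^\pm=1/2$. The right side of (3.6) is $6/(2+3)=6/5$. This completes the proof of Theorem 1.3. ••

## 4. Consequences and open problems

Let a network $H$ be obtained from $G$ by identifying nodes, keeping the terminals distinct and adding parallel capacities. Then $H$ is a *contraction-based flow sparsifier of quality $R$* if every system of terminal demands routable in $H$ is routable in $G$ with capacities $Rc$.

**Statement 4.1.** *For each fixed $1\le R<6/5$, there are arbitrarily large six-terminal networks whose contraction-based flow sparsifiers of quality $R$ all have $\Omega(|V|^{1/3})$ nodes. For fixed $d\ge3$ and $1\le R<\lambda_d$, the same holds with $\Omega(|V|^{1/d})$ nodes and a number of terminals depending only on $d$ and $R$.*

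*Proof.* Take the networks of Theorem 1.3(iii) and (i), respectively. If $H$ has quality $R$, multiflow duality gives $\tau^*(H)\le R\tau^*(G)$. An optimal metric for $H$ defines a feasible metric on $V$ of the same cost. Its size is at most the number of nodes of $H$, so that number exceeds $\kappa|V|^{1/d}$. •

The first assertion replaces the constant $1+10^{-18}$ of [3] by any constant below $6/5$, and it gives a polynomial lower bound on the size.

Next, demands $q_i$ between pairs $s_i,t_i$ are routable exactly when

$$c\cdot m\ge\sum_iq_i\,m(s_it_i)\tag{4.1}$$

holds for all metrics $m$ on $V$. For two commodities, cut metrics suffice. For three commodities, metrics of bounded size do not suffice even to within a factor close to 1.

**Statement 4.2.** *For every $N$ and $1\le R<6/5$, there is a three-commodity instance that satisfies (4.1) for all metrics of size at most $N$, but is not routable with capacities $Rc$.*

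*Proof.* Use the network of part (iii), before clearing denominators, with $n\ge N/\kappa$. Put $q_i=1-\eta$.

For a metric $m$ of size at most $N$, the derivation of (3.8) remains valid with the real numbers $g_i=m(s_it_i)$, because each $F_i$ takes at most $N$ values. (If all $g_i$ vanish, there is nothing to prove.) This gives (4.1).

On the other hand, $c\cdot\ell\le5+O(\eta)$, whereas $\sum_iq_i\ell(s_it_i)=6(1-\eta)$. For small $\eta$, the metric $\ell$ therefore violates (4.1) with capacities $Rc$. •

Corollary 1.4 determines the worst loss in each dimension, but not the loss of an individual weight of dimension at least three. For the octahedron we have only $6/5\le\rho\le3/2$. What is the exact value, and what is it for the 6-circuit?

The set $X$ in Theorem 1.2 has at most $(2^d\max\mu+1)^{|T|}$ points, a bound that depends on the values of $\mu$. Can the factor $\lambda_d$ be attained with size bounded in terms of $|T|$ alone?

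Finally, our rounding uses points outside $T$. Is the ratio between the optimum of the minimum 0-extension problem itself and $\tau^*$ bounded by a function of the dimension?
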